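\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{cor}[theorem]{Corollary}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Learning the weights and the penalty of a tail index estimator from many Pareto-type samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed tuning parameters, the Hill, kernel, ridge and regularised weighted least squares estimators of the tail index are weighted sums of log-spacings. We determine how much data is needed to match the best weights. We observe $m$ independent samples of size $n$, each with its own tail index and its own slowly varying function. The local tail indices are assumed to be bounded away from zero and infinity, and to converge, together with $\beta\ge2$ derivatives, at a polynomial rate with exponent $\rho<0$, where $|\rho|<\beta(2\beta+1)$. Put $\tau=1/(2|\rho|)+1/(2\beta+1)$. If $m/(n^{\tau}\log^3n)\to\infty$, an estimator that does not use $\rho$ has an average mean squared error at most $1+o(1)$ times that of the best common weights. If $m=o(n^\tau)$, no estimator stays uniformly within a constant factor of these weights. For every $m$, the minimax factor is found up to $\log n$. When only the penalty of the usual one-covariate regression is to be learned, the critical number of samples is $n^{1/(2|\rho|)}$. The upper bounds rest on an oracle inequality in which the expected number of exceedances per sample may be far below one.

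\textbf{Keywords and Phrases}: Statistics of extremes; tail index; Pareto-type distribution; regularisation; empirical Bayes; oracle inequality; minimax lower bound.

\textbf{MSC 2020}: 62G32, 62C12, 62C20, 62J07.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Insurance claims, financial losses and network loads are commonly modelled by Pareto-type distributions \cite{BGST}. The tail quantile function $U(t)=F^{\leftarrow}(1-1/t)$ of such a distribution is
\begin{equation*}
U(t)=t^{\gamma}\ell(t),
\end{equation*}
where $\ell$ is slowly varying and $\gamma>0$ is the tail index. Many estimators of $\gamma$ are built from the weighted log-spacings of the order statistics,
\begin{equation}\label{spacings}
T_j=j\{\log X_{n-j+1,n}-\log X_{n-j,n}\}.
\end{equation}

The Hill estimator \cite{Hill} is the mean of $T_1,\dots,T_k$. Its bias has led to kernel estimators \cite{CDM}, to the bias-corrected Hill estimator \cite{CGP}, and to the regression of $T_j$ on $(j/(k+1))^{-\rho}$, where $\rho<0$ is a second-order parameter \cite{FH,BDGM,BDGS}. The regression inflates the variance, so Buitendag et al.\ \cite{BBW} penalised its slope. Ocran et al.\ \cite{Ocran} combined the penalty with decreasing weights. Both papers choose the penalty by minimising a formula for the mean squared error (MSE) and substituting estimates for its unknown terms.

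Once the tuning parameters are fixed, each of these estimators has the form $\sum_jw_jT_j$. The underlying question is therefore whether the weights $w$ that minimise the MSE can be learned from data.

With one sample, the worst-case MSE under a bound of order $t^\rho$ on the departure from a Pareto tail is of order $n^{-2|\rho|/(1+2|\rho|)}$ \cite{HW,Drees}. Adaptive choices of $k$ attain this order up to an iterated logarithm \cite{CK,BT}, and one can do better if the leading bias terms are assumed to be powers \cite{FH,Zhou}. Weights that are adapted to the actual shape of $\ell$ can have an MSE of order $1/n$, and one sample cannot find them. An insurer, however, usually holds many portfolios. Methods that pool Hill estimators \cite{CLZ,DPS} are designed for samples that share a tail index. Here the samples need not share anything, and the true index of none of them is known.

In this study, we answer the question for $m$ independent samples of size $n$. The benchmark is the smallest average MSE that one weight vector achieves over the $m$ samples. Suppose that the tails satisfy a second-order bound with exponent $\rho$ and with $\beta\ge2$ derivatives (Assumptions 1 and 2 below), and that $|\rho|<\beta(2\beta+1)$. The last condition always holds when $|\rho|<10$. We show that, up to logarithmic factors, the benchmark becomes attainable at
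\begin{equation}\label{tau}
m=n^{\tau},\qquad \tau=\frac1{2|\rho|}+\frac1{2\beta+1}.
\end{equation}
Above this point, an estimator that needs neither $\rho$ nor a formula for the bias attains the benchmark with leading constant one. Below it, every estimator loses an unbounded factor in the worst case, and we find that factor up to $\log n$.

The benchmark comes from compound decision theory and linear empirical Bayes estimation \cite{Robbins51,Robbins83}. The closest method is that of Ignatiadis et al.\ \cite{Aurora}, who estimate many means by regressing a held-out observation on the order statistics of the remaining ones. We borrow this idea, and the usual projection argument of linear aggregation \cite{Tsy03}. For a tail index there is no unbiased observation to hold out. Even $T_1$ has a bias of order $n^{\rho}$, which is too large when $|\rho|\le1/2$. We therefore use thresholds that may lie beyond the range of nearly every sample, and we remove the error in these thresholds by iteration.

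\section{Estimation Methods}

We regard the observations as relative excesses over a threshold. Thus $U(1)=1$, and (\ref{spacings}) is used for $1\le j\le n$ with $X_{0,n}=1$. We write $a=-\rho>0$ and
\begin{equation*}
\log U(e^y)=\int_0^yG(x)\,dx,\qquad y\ge0,
\end{equation*}
and we call $G$ the local tail index. Fix $M\ge2$ and an integer $\beta\ge2$.

\begin{enumerate}
\item[$\bullet$] \textbf{Assumption 1:} $1/M\le G(y)\le M$ and $|G(y)-\gamma|\le Me^{-ay}$ for $y\ge0$.
\item[$\bullet$] \textbf{Assumption 2:} $G$ has $\beta$ continuous derivatives, and $|G^{(r)}(y)|\le Me^{-ay}$ for $y\ge0$ and $1\le r\le\beta$.
\end{enumerate}

Relative excesses over a fixed positive threshold from the Burr, Fr\'echet and Student distributions satisfy both assumptions for every $\beta$, with a suitable $M$. The assumptions do not require $G-\gamma$ to have an expansion in powers.

We observe independent i.i.d.\ samples of size $n$ from $F_1,\dots,F_m$. Their tail indices form the vector $\bg=(\gamma_1,\dots,\gamma_m)$, and the spacings of sample $i$ form the vector $T_i=(T_{i1},\dots,T_{in})^\top$. For an estimator $\hat\bg$ that may use all the data, and for $w\in\R^n$, put
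\begin{equation*}
\MSE(\hat\bg)=\frac1m\sum_{i=1}^m\EX(\hat\gamma_i-\gamma_i)^2,\qquad
R(w)=\frac1m\sum_{i=1}^m\EX(w^\top T_i-\gamma_i)^2 .
\end{equation*}
The oracle risk is $R^*=\min_{w\in\R^n}R(w)$. The oracle knows $F_1,\dots,F_m$. It may select any number of order statistics, kernel, set of covariates, regression weights and quadratic penalty, provided that it makes the same selection for every sample. The price of not knowing its selection is
\begin{equation*}
\mathfrak R(m,n)=\inf_{\hat\bg}\ \sup_{F_1,\dots,F_m}\frac{\MSE(\hat\bg)}{R^*},
\end{equation*}
where the supremum is over distributions satisfying Assumptions 1 and 2.

Limits are taken as $n\to\infty$, and $m$ may depend on $n$. Bounds are asserted for large $n$. The constants $c,C>0$ depend only on $a,\beta,M$, and $C_p$ also depends on $p$. All $o(\cdot)$ terms are uniform in $F_1,\dots,F_m$. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_p$ for the Euclidean, operator, Hilbert--Schmidt and $L^p$ norms.

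\subsection{The proposed estimators}

\paragraph{Combining given candidates}
Let $k$ be a real number with
\begin{equation}\label{krange}
e^{-\log^2n}\le k=o(n),
\end{equation}
and let $k_0$ be the smallest power of two that is at least $\max\{k,\log^{10}n\}$. Let $V$ be a linear subspace of $\R^m$ that depends only on the spacings $T_{ij}$ with $j>k_0$. Typically $V$ is spanned by candidate estimators, each evaluated on all $m$ samples. Let $P$ be the orthogonal projection onto $V$. The estimator $\hat\bg(V,k)$ is computed as follows.

\begin{enumerate}
\item[i.] For each sample, form a pilot estimate and a threshold of Weissman type \cite{Weissman},
\begin{equation*}
\tilde\gamma_i=\frac1{k_0}\sum_{j=k_0+1}^{2k_0}T_{ij},\qquad t_i=X^{(i)}_{n-k_0,n}\Big(\frac{k_0}{k}\Big)^{\tilde\gamma_i}.
\end{equation*}
\item[ii.] Put $J=\lceil\log^2n\rceil$. From the $k_0$ largest observations of sample $i$, draw at random disjoint batches $\mathcal B_{i1},\dots,\mathcal B_{iJ}$ of sizes $n_r=\lfloor k_0/(2r^2)\rfloor$.
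\item[iii.] Start with $f=0\in\R^m$. For $r=J,J-1,\dots,1$, compute
\begin{equation}\label{label}
Z_i=f_i+\frac{k_0}{k\,n_r}\sum_{X\in\mathcal B_{ir}}\Big(\log\frac X{t_i}-f_i\Big)\mathbf 1_{\{X>t_i\}},\qquad 1\le i\le m,
\end{equation}
and replace $f$ by $PZ$, with each coordinate truncated to $[0,M]$. The last $f$ is $\hat\bg(V,k)$.
\end{enumerate}

On average about $k$ observations of a sample exceed its threshold. When $k$ is small, $Z_i$ is a very noisy but nearly unbiased measurement of $\gamma_i$, and the projection removes most of the noise.

\paragraph{Choosing the candidates}
Let $s$ be a power of two. Cut each set of ranks $(2^rk_0,2^{r+1}k_0]$, $r\ge0$, into $\min\{s,2^rk_0\}$ consecutive blocks of equal length, and discard the ranks above $n$. We call these the $s$-blocks. Let $\mathcal L_s\subset\R^n$ consist of the vectors that vanish for $j\le k_0$ and are polynomials in $j$ of degree less than $\beta$ on each $s$-block. Then $\dim\mathcal L_s\le Cs\log n$. The orthogonal projection onto $\mathcal L_s$ is $\Pi_s$.

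For the main estimator, take
\begin{equation}\label{tuning}
d=\big\lceil n^{1/(2\beta+1)}\log^2n\big\rceil,\qquad k=\max\Big\{\frac{nd\log n}m,\ e^{-\log^2n}\Big\}.
\end{equation}
Let $s_0$ and $s_1$ be the smallest powers of two that exceed $\log n$ and $n^{1/(2\beta)}\log n$, respectively. Let $\mathcal C\subset\mathcal L_{s_1}$ consist of the vectors that vanish for $j\le k_0$ and are constant on each $s_0$-block. Let $\mathcal H$ be the orthogonal complement of $\mathcal C$ in $\mathcal L_{s_1}$.

For $j>k_0$, let $j^\circ$ be the first rank of the $s_0$-block containing $j$. Define the diagonal matrix $\hat\Lambda$ by $\hat\Lambda_{jj}=(2m)^{-1}\sum_iT_{ij^\circ}^2$ for $j>k_0$ and $\hat\Lambda_{jj}=1$ otherwise. Let $\mathcal H_d$ be spanned by the $d$ leading generalised eigenvectors of the quotient
\begin{equation}\label{rayleigh}
\frac{m^{-1}\sum_i(v^\top T_i)^2}{v^\top\hat\Lambda v},\qquad v\in\mathcal H,
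\end{equation}
with $\mathcal H_d=\mathcal H$ if $\dim\mathcal H\le d$. The proposed estimator is
\begin{equation*}
\hat\bg^*=\hat\bg(V^*,k),\qquad V^*=\big\{(w^\top T_1,\dots,w^\top T_m):\ w\in\mathcal C+\mathcal H_d\big\}.
\end{equation*}
It uses $\beta$, and it uses $M$ only for truncation. It does not use $\rho$.

\subsubsection{Asymptotic properties of the proposed estimators}

The first result needs no smoothness. Its remainder is the usual bound for the Hill estimator, with the variance divided by $m/d$, and it remains valid for $k<1$.

\begin{theorem}\label{T1}
Suppose that $F_1,\dots,F_m$ satisfy Assumption 1 and that (\ref{krange}) holds. Let $V$ depend only on the $T_{ij}$ with $j>k_0$, and let $d$ be any non-random bound on its dimension. Then
\begin{equation*}
\MSE\big(\hat\bg(V,k)\big)\le(1+o(1))\,\frac{\EX\dist^2(\bg,V)}m+C\Big\{\Big(\frac kn\Big)^{2a}+\frac d{mk}\Big\}.
\end{equation*}
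\end{theorem}

The next two theorems are the main results. Recall $\tau$ from (\ref{tau}), and note that $a<\beta(2\beta+1)$ is equivalent to $\tau>1/(2\beta)$.

\begin{theorem}\label{T2}
Suppose that $F_1,\dots,F_m$ satisfy Assumptions 1 and 2, with $a<\beta(2\beta+1)$. If $m/(n^\tau\log^3n)\to\infty$, then
\begin{equation*}
\MSE(\hat\bg^*)\le(1+o(1))\,R^*.
\end{equation*}
\end{theorem}

\begin{theorem}\label{T3}
Let $a<\beta(2\beta+1)$, and put
\begin{equation*}
K=\max\Big\{1,\ \min\Big\{n^{1/(1+2a)},\ \Big(\frac{n^\tau}m\Big)^{1/(1+\tau)}\Big\}\Big\}.
\end{equation*}
For all large $n$ and all $m\ge1$,
\begin{equation*}
cK\le\mathfrak R(m,n)\le CK\log n .
\end{equation*}
Moreover, $\mathfrak R(m,n)\to\infty$ if $m=o(n^\tau)$, and $\mathfrak R(m,n)\to1$ if $m/(n^\tau\log^3n)\to\infty$. The lower bound holds for every $a>0$.
\end{theorem}

\begin{rem}
There are three regimes. While $m\le n^{2a/\{(1+2a)(2\beta+1)\}}$, no method improves on the order of the worst-case ratio of separate Hill estimators. The ratio then falls as a power of $m$, and it reaches one near $n^\tau$. For $\rho=-1$ and $\beta=2$, the two changes occur at $n^{2/15}$ and $n^{7/10}$.
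\end{rem}

\begin{rem}
Averaging the estimator over the random batches cannot increase its MSE. Also, suppose that $F_1,\dots,F_m$ are drawn independently from an unknown population of distributions satisfying the assumptions. By symmetry, Theorem~\ref{T2} then bounds the Bayes risk for each single sample by $1+o(1)$ times that of the best weights for the population.
\end{rem}

The proofs of Theorems~\ref{T2} and \ref{T3} use four lemmas. The first is a form of the regression model for the spacings that is accurate for all weight vectors at once. For one sample, define a vector $g$ and matrices $\Delta,A,B$ by
\begin{equation*}
g_j=G\Big(\log\frac nj\Big),\quad \Delta=\operatorname{diag}(g),\quad A_{jr}=G'\Big(\log\frac nj\Big)\frac{\mathbf 1_{\{r>j\}}}r,\quad B=\Delta+A .
\end{equation*}
A subscript $i$ refers to sample $i$. Put $\Gamma=m^{-1}\sum_iB_iB_i^\top$, $\Lambda=m^{-1}\sum_i\Delta_i^2$ and
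\begin{equation*}
R_0(w,t)=\frac1m\sum_{i=1}^m(w^\top g_i-t\gamma_i)^2+w^\top\Gamma w,\qquad w\in\R^n,\ t\in\R .
\end{equation*}

\begin{lemma}\label{L1}
Under Assumptions 1 and 2, each sample satisfies $T=g+B\xi+\varepsilon$, where the $1+\xi_j$ are independent standard exponential variables, and the following hold.
\begin{enumerate}
\item[i.] $c|w|\le|B^\top w|\le C|w|$ for all $w$.
\item[ii.] $\|T_j-g_j(1+\xi_j)\|_2\le Cj^{-1/2}$, and $\big\||\varepsilon|\big\|_p\le C_p$ for $p\ge2$. If $\Pi$ is a non-random orthogonal projection of rank $o(n)$, then $\EX|\Pi\varepsilon|^2\to0$.
\item[iii.] $R(w)=(1+o(1))R_0(w,1)$ uniformly in $w$, and $c/n\le R^*\le Cn^{-2a/(1+2a)}$. The last bound is achieved by the Hill estimator with $\lceil n^{2a/(1+2a)}\rceil$ spacings.
\end{enumerate}
\end{lemma}

The second lemma identifies the parts of a weight vector that can be dropped. Write $\kappa(w)=\sum_{j\le k_0}w_j$, and let $g_i^+$ be $g_i$ with its first $k_0$ coordinates set to zero. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

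\begin{lemma}\label{L2}
Suppose that Assumptions 1 and 2 hold and that $k_0=o(n^{2a/(1+2a)})$.
\begin{enumerate}
\item[i.] $\{(w-\Pi_sw)^\top g_i-\kappa(w)\gamma_i\}^2\le\{Cns^{-2\beta}+o(1)\}|w|^2$ for all $w$.
\item[ii.] If $d\ge\dim\mathcal L_s+s$, the matrix with rows $g_1^+,\dots,g_m^+$ has $\sigma_{d+1}^2\le Cmns^{-2\beta-1}$.
\item[iii.] $u^\top\Gamma v=u^\top\Lambda v+o(|u||v|)$, uniformly in $u\in\R^n$ and $v\perp\mathcal C$.
\item[iv.] Let $w=u+v$, where $v\perp\mathcal C$ and $|v|\le C|w|$, and let $\kappa\in\R$. If $u^\top\Lambda v$ and $m^{-1}\sum_i(v^\top g_i-\kappa\gamma_i)^2$ are $o(|w|^2)$, then $R_0(u,1-\kappa)\le(1+o(1))R_0(w,1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L3}
Suppose that Assumptions 1 and 2 hold. Let $\Pi$ be a non-random orthogonal projection of rank $D\ge1$, and put $e_i=\Pi B_i\xi_i$. Let $q_1^\top,\dots,q_m^\top$ be the rows of a non-random matrix with at most $D+1$ orthonormal columns. For $p\ge2$, put $\nu=m^{1/p}(D/m)^{1/2}\log n$. Then the operator norms of
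\begin{equation}\label{matrices}
\frac1m\sum_{i=1}^m\big(e_ie_i^\top-\EX e_ie_i^\top\big)\qquad\text{and}\qquad\frac1{\sqrt m}\sum_{i=1}^mq_ie_i^\top
\end{equation}
are at most $C_p(\nu+\nu^2)$ in $L^p$.
\end{lemma}

The last lemma applies a perturbation of the kind used by Hall and Welsh \cite{HW} to groups of samples. Fix a smooth function $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

\begin{lemma}\label{L4}
Divide the samples into $d\le m$ groups of size at most $2m/d$. Put $h=\{d/(mn)\}^{1/(1+2a)}$ and $\delta=\eta h^a$. Let $\psi_1,\dots,\psi_d$ be smooth, with $|\psi_\alpha^{(r)}(y)|\le C_0\eta e^{-ay}$ for $0\le r\le\beta$. For $\omega\in\{0,1\}^d$, give the samples of group $\alpha$ the local tail index
\begin{equation}\label{cube}
G(y)=1+\psi_\alpha(y)+\omega_\alpha\delta\chi(y+\log h).
\end{equation}
If $\eta>0$ is small enough, depending only on $a,\beta,C_0$, then Assumptions 1 and 2 hold with $\gamma=1+\omega_\alpha\delta$, and every estimator has $\max_\omega\MSE\ge\delta^2/16$. The last term of (\ref{cube}) contributes a vector of length at most one to $g$.
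\end{lemma}

\section{Applications}

We first return to the regularised weighted least squares estimator, computed from all $n$ spacings. Fix $\theta\in[0,1]$. For $\lambda\in[0,\infty]$, let $w(\lambda)^\top T$ be the intercept obtained by minimising
\begin{equation*}
\sum_{j=1}^n\Big(1-\frac{\theta j}{n+1}\Big)\Big\{T_j-\gamma-b\Big(\frac j{n+1}\Big)^a\Big\}^2+\lambda nb^2
\end{equation*}
over $(\gamma,b)$. This is the loss of \cite{Ocran} with non-random weights, and $\theta=0$ gives the ridge estimator of \cite{BBW}. Let $R_{\rm pen}=\min_\lambda R(w(\lambda))$ be the risk at the best penalty.

\begin{cor}\label{C1}
Consider distributions satisfying Assumptions 1 and 2, with $a>0$ known. If $m/n^{1/(2a)}\to\infty$, there is an estimator with $\MSE\le(1+o(1))R_{\rm pen}$. For every $m$ and every estimator,
\begin{equation*}
\sup_{F_1,\dots,F_m}\frac{\MSE(\hat\bg)}{R_{\rm pen}}\ge c\Big(\frac{n^{1/(2a)}}m\Big)^{2a/(1+2a)} .
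\end{equation*}
\end{cor}

In particular, with a single sample, every data-driven penalty loses a factor of order at least $n^{1/(1+2a)}$ against the best penalty for some tail in the class.

Second, suppose that the tail indices are linked, for example because they are equal, while the slowly varying functions remain unrelated.

\begin{cor}\label{C2}
Suppose that Assumption 1 holds with $a$ known, that $\log m\le\log^2n$, and that $\bg$ lies in a known subspace $V$ of dimension $d\ge1$. With $k=n\{d/(mn)\}^{1/(1+2a)}$,
\begin{equation*}
\MSE\big(\hat\bg(V,k)\big)\le C\Big(\frac d{mn}\Big)^{2a/(1+2a)}.
\end{equation*}
This order is minimax when $V$ consists of the vectors that are constant on each of $d$ groups of size at most $2m/d$.
\end{cor}

For a common index, this is the Hall--Welsh rate for one sample of size $mn$. An average of Hill estimators, as in \cite{CLZ,DPS}, uses at least one spacing from each sample. Its worst-case bias is therefore of order at least $n^{-a}$, and it misses this rate as soon as $m/n^{2a}\to\infty$.

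Third, the indices may be unrelated while the bias functions have a few unknown shapes in common.

\begin{cor}\label{C3}
In the setting of Theorem~\ref{T2}, suppose that every $G_i-\gamma_i$ lies in a fixed, unknown, finite-dimensional space of continuous functions that vanish at infinity. Then $\MSE(\hat\bg^*)=O(1/n)$, with a constant that depends on this space.
\end{cor}

\section{Conclusion}

We have studied whether the best weighting of log-spacings can be learned from $m$ independent samples of size $n$. Under Assumptions 1 and 2, with $|\rho|<\beta(2\beta+1)$, the findings are as follows.
\begin{enumerate}
\item[$\bullet$] Up to logarithms, $n^\tau$ samples are necessary and sufficient for matching the best common weights, and $\rho$ need not be known.
\item[$\bullet$] With fewer samples, the unavoidable loss is the factor $K$ of Theorem~\ref{T3}, up to $\log n$.
\item[$\bullet$] For the penalty alone, the critical number of samples is $n^{1/(2|\rho|)}$.
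\end{enumerate}
These results concern the MSE averaged over the samples. They are asymptotic: the powers of $\log n$ in the construction were chosen to keep the proofs short, and we make no claim about moderate sample sizes. We have not determined the critical number of samples when $|\rho|\ge\beta(2\beta+1)$.

\section{Proofs}

We use R\'enyi's representation. For one sample, put $Q(y)=\int_0^yG$. Then $\log X_{n-j+1,n}=Q(Y_j)$, where $Y_j=\sum_{r=j}^nE_r/r$, $Y_{n+1}=0$, and the $E_r=1+\xi_r$ are independent standard exponential variables. The $e^{-Y_j}$ are uniform order statistics, and
\begin{equation}\label{renyi}
T_j=j\int_{Y_{j+1}}^{Y_j}G(y)\,dy
\end{equation}
is $E_j$ times an average of $G$ over an interval of length $E_j/j$. In particular, $0<T_j\le ME_j$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\mathcal G$ be the $\sigma$-field generated by all $T_{ij}$ with $j>k_0$. It determines $V$, the thresholds and each $Y_{k_0+1}$. Given $\mathcal G$, the logarithms of the $k_0$ largest observations of a sample, taken in random order, are independent copies of $Q(Y_{k_0+1}+E)$, with $E$ standard exponential.

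\emph{The thresholds.} Consider one sample, and write $\log t=Q(Y_{k_0+1}+z)$ with $z\ge0$. Given $\mathcal G$, an observation in a batch exceeds $t$ with probability $e^{-z}$. If it does, $\log(X/t)$ has second moment at most $2M^2$ and mean
\begin{equation*}
\mu=\int_0^\infty G(Y_{k_0+1}+z+y)e^{-y}\,dy .
\end{equation*}
Put $\pi=k_0e^{-z}/k$. Let $\mathcal A\in\mathcal G$ be the event
\begin{equation*}
\Big|\frac1{k_0}\sum_{j=k_0+1}^{2k_0}E_j-1\Big|\le\log^{-3}n,\qquad e^{-Y_{2k_0+1}}\le\frac{8k_0}n .
\end{equation*}
Since $k_0\ge\log^{10}n$, Chernoff's bounds for the gamma and binomial laws give $\prob(\mathcal A^c)\le3\exp(-\log^4n/8)$.

On $\mathcal A$, we have $|G(y)-\gamma|\le C(k_0/n)^a$ for $y\ge Y_{2k_0+1}$. By (\ref{renyi}), $|\tilde\gamma-\gamma|\le C\{\log^{-3}n+(k_0/n)^a\}$. Now $\tilde\gamma\log(k_0/k)$ is the integral of $G$ over $[Y_{k_0+1},Y_{k_0+1}+z]$. Hence
\begin{equation*}
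|\log\pi|=\Big|z-\log\frac{k_0}k\Big|\le C\log\frac{k_0}k\,\Big\{\log^{-3}n+\Big(\frac{k_0}n\Big)^a\Big\}.
\end{equation*}
The right side tends to zero. Indeed, either $k\ge\log^{10}n$ and $k_0<2k=o(n)$, or $k_0<2\log^{10}n$ and $\log(k_0/k)\le2\log^2n$. It follows that $e^{-Y_{k_0+1}-z}\le8\pi k/n\le Ck/n$. Thus there is a non-random $\eta_n\to0$ such that
\begin{equation}\label{good}
|\pi-1|\le\eta_n\quad\text{and}\quad|\mu-\gamma|\le C(k/n)^a\qquad\text{on }\mathcal A .
\end{equation}

\emph{One round.} In round $r$, condition on $\mathcal G$ and on the batches already used. The $Z_i$ in (\ref{label}) are then independent. Let $b_i$ and $v_i$ be the conditional bias and variance of $Z_i$ as an estimator of $\gamma_i$. As $0\le f_i\le M$,
\begin{equation*}
b_i=(1-\pi_i)(f_i-\gamma_i)+\pi_i(\mu_i-\gamma_i),\qquad v_i\le\frac{C\pi_ik_0}{kn_r}.
\end{equation*}
We have $n_r\ge k_0/(4r^2)$. On $\mathcal A_i$, (\ref{good}) therefore gives
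\begin{equation*}
b_i^2\le2\eta_n^2(f_i-\gamma_i)^2+C(k/n)^{2a},\qquad v_i\le Cr^2/k .
\end{equation*}
Off $\mathcal A_i$, both quantities are at most $C(k_0/k)^2\le Ce^{4\log^2n}$. By (\ref{krange}), the product of this bound and $\prob(\mathcal A_i^c)$ is at most $(k/n)^{2a}$ for large $n$.

The conditional expectation of $|PZ-\bg|^2$ is
\begin{equation*}
\dist^2(\bg,V)+|Pb|^2+\sum_{i=1}^mP_{ii}v_i ,
\end{equation*}
where $0\le P_{ii}\le1$ and $\sum_iP_{ii}\le d$. Truncation does not increase the error. If $x_r$ is the MSE of $f$ after round $r$, we obtain
\begin{equation*}
x_r\le2\eta_n^2x_{r+1}+\frac{\EX\dist^2(\bg,V)}m+C\Big(\frac kn\Big)^{2a}+\frac{Cr^2d}{mk},\qquad x_{J+1}\le M^2 .
\end{equation*}

\emph{Iteration.} We have $\sum_{r\ge1}r^2(2\eta_n^2)^{r-1}=1+o(1)$. Also $(2\eta_n^2)^J\le e^{-4a\log^2n}\le(k/n)^{2a}$ for large $n$. Solving the recursion for $x_1$ proves the theorem.
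\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
We use repeatedly that $\sum_{j\le l}(j/n)^{2a}/j\le C(l/n)^{2a}$.

i. We have $\|A\|_{\rm HS}^2\le M^2\sum_j(j/n)^{2a}/j\le C$, which gives the upper bound. For the lower bound, put $x=B^\top w$, $\alpha_r=\sum_jA_{jr}^2$ and $S_r=\sum_{j\le r}w_j^2$. From $g_rw_r=x_r-\sum_{j<r}A_{jr}w_j$ and $g_r\ge1/M$, we get
\begin{equation*}
S_r\le(1+2M^2\alpha_r)S_{r-1}+2M^2x_r^2 .
\end{equation*}
Hence $|w|^2=S_n\le2M^2\exp(2M^2\|A\|_{\rm HS}^2)|x|^2$.

ii. Put $\zeta_j=\sum_{r>j}\xi_r/r$ and $\Omega_j=\max\{e^{-aY_{j+1}},(j/n)^a\}$. Then $Y_{j+1}=\log(n/j)+\zeta_j+O(1/j)$. The Marcinkiewicz--Zygmund inequality gives $\|\zeta_j\|_p\le C_pj^{-1/2}$. The identity $\EX e^{-xY_{j+1}}=\prod_{r>j}r/(r+x)$ gives $\|\Omega_j\|_p\le C_p(j/n)^a$. By (\ref{renyi}) and Taylor's formula,
\begin{align*}
T_j&=(1+\xi_j)G(Y_{j+1})+O(\Omega_jE_j^2/j),\\
G(Y_{j+1})&=g_j+(A\xi)_j+O\big(\Omega_j(\zeta_j^2+1/j)\big).
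\end{align*}
Thus $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon_j'=\xi_j\{G(Y_{j+1})-g_j\}$ and
\begin{equation*}
\|\varepsilon_j'\|_p\le C_p(j/n)^aj^{-1/2},\qquad\|\varepsilon_j''\|_p\le C_p(j/n)^aj^{-1}.
\end{equation*}
The first two claims follow by Minkowski's inequality.

For the third, note that $\EX|\varepsilon''|^2\le C\sum_j(j/n)^{2a}j^{-2}\to0$. The $\varepsilon_j'$ are centred and uncorrelated, because $\xi_j$ is independent of $Y_{j+1}$ and of the $\varepsilon_r'$ with $r>j$. If $\Pi$ has rank $D$, then for any $x\in(0,1)$,
\begin{equation*}
\EX|\Pi\varepsilon'|^2=\sum_j\Pi_{jj}\EX(\varepsilon_j')^2\le Cx^{2a}+\frac{CD}{xn},
\end{equation*}
as is seen by splitting the sum at $j=xn$. Take $x=(D/n)^{1/2}$.

iii. Part ii with rank one gives $\|w^\top\varepsilon\|_2=o(|w|)$, and part i gives $R_0(w,1)\ge c|w|^2$. This proves the first claim. If $|w|\le1/(2M^2\sqrt n)$, then $|w^\top g_i|\le\gamma_i/2$ for all $i$, so $R_0(w,1)\ge c$. Otherwise $R_0(w,1)\ge c|w|^2\ge c/n$. Finally, the Hill weights on $l$ spacings have $R_0(w,1)\le C\{(l/n)^{2a}+1/l\}$.
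\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
The $\beta$th derivative of $x\mapsto G(\log(n/x))$ is at most $Cx^{-\beta}$ in modulus. An $s$-block containing $j$ is either a single point or has length at most $j/s$. Taylor's formula and Assumption 1 give
\begin{equation}\label{approx}
|g_i^+-\Pi_sg_i^+|^2\le Cns^{-2\beta},\qquad\sum_{j\le k_0}(g_{ij}-\gamma_i)^2\le Ck_0\Big(\frac{k_0}n\Big)^{2a}=o(1).
\end{equation}

i. The expression in braces equals $w^\top(g_i^+-\Pi_sg_i^+)+\sum_{j\le k_0}w_j(g_{ij}-\gamma_i)$. Apply (\ref{approx}).

ii. By (\ref{approx}), the matrix is the sum of a matrix of rank at most $\dim\mathcal L_s$ and a matrix with squared Hilbert--Schmidt norm at most $Cmns^{-2\beta}$. The second matrix has $\sigma_{s+1}^2\le Cmns^{-2\beta-1}$. Apply Weyl's inequality.

iii. Fix a sample. Put $\bar A_{jr}=A_{j^\circ r^\circ}$ if $j,r>k_0$, and $\bar A_{jr}=0$ otherwise. The rows and columns of $\bar A$ lie in $\mathcal C$. We bound three contributions to $\|A-\bar A\|_{\rm HS}^2$.

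The rows $j\le k_0$ contribute at most $C(k_0/n)^{2a}$. Pairs in the same $s_0$-block contribute at most $C\sum_j(j/s_0)(j/n)^{2a}j^{-2}\le C/s_0$. For $k_0<j<r$ in different blocks, the bounds on $G'$ and $G''$ give $|A_{jr}-\bar A_{jr}|\le C(j/n)^a/(rs_0)$, so these pairs contribute at most $C/s_0^2$. Hence $\|A-\bar A\|\to0$.

Let $v\perp\mathcal C$. Then $\bar A^\top v=0$, so $|A^\top v|=o(|v|)$. Since $g$ varies by $O(1/s_0)$ on each $s_0$-block, the projection of $\Delta v$ onto $\mathcal C$ has length $O(|v|/s_0)$. So $|A\Delta v|=o(|v|)$ as well. Therefore
\begin{equation*}
|(BB^\top-\Delta^2)v|=|BA^\top v+A\Delta v|=o(|v|).
\end{equation*}
Average over the samples.

iv. By part iii, $u^\top\Gamma u\le w^\top\Gamma w-2u^\top\Gamma v=w^\top\Gamma w+o(|w|^2)$. Also
\begin{equation*}
u^\top g_i-(1-\kappa)\gamma_i=(w^\top g_i-\gamma_i)-(v^\top g_i-\kappa\gamma_i).
\end{equation*}
The claim follows from the triangle inequality and $|w|^2\le CR_0(w,1)$.
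\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
We use \cite[Theorem A.1]{CGT} in the following form, which is obtained by symmetrisation and self-adjoint dilation. If $S_1,\dots,S_m$ are independent centred random matrices with at most $n+1$ rows and columns, and $p\ge2$, then
\begin{equation*}
\Big(\EX\Big\|\sum_iS_i\Big\|^p\Big)^{1/p}\le C_p\Big\{\varsigma\sqrt{\log n}+\log n\,\big(\EX\max_i\|S_i\|^p\big)^{1/p}\Big\},
\end{equation*}
where $\varsigma^2=\max\{\|\sum_i\EX S_iS_i^\top\|,\|\sum_i\EX S_i^\top S_i\|\}$. We bound the maximum over $i$ by the sum.

By Lemma~\ref{L1} and the Marcinkiewicz--Zygmund inequality, $\|x^\top e_i\|_p\le C_p|x|$ for every $x$. Hence $\big\||e_i|\big\|_p\le C_p\sqrt D$.

For $S_i=e_ie_i^\top-\EX e_ie_i^\top$, we have $x^\top(\EX S_i^2)x\le\EX|e_i|^2(x^\top e_i)^2\le CD|x|^2$. So $\varsigma^2\le CmD$, and the maximum has $L^p$ norm at most $C_pm^{1/p}D$.

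For $S_i=q_ie_i^\top$, use $\sum_iq_iq_i^\top=I$, $\sum_i|q_i|^2\le D+1$ and $|q_i|\le1$. These give $\varsigma^2\le CD$, and the maximum has $L^p$ norm at most $C_pm^{1/p}\sqrt D$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L4}]
Put $y_*=-\log h$. For $y\le y_*+1$ we have $\delta\le\eta e^ae^{-ay}$, so both assumptions hold when $\eta$ is small. The last term of (\ref{cube}) affects $g_j$ only for $j<nh$, and $nh\delta^2=\eta^2d/m\le1$.

Fix a group, and compare its law with the law obtained by replacing $G$ with $1$ beyond $y_*$. The second law does not depend on $\omega_\alpha$. The two laws agree up to the quantile that is exceeded with probability $h$.

If $Q'=H$ and $Q(0)=0$, the Kullback--Leibler divergence of the law of $Q(E)$ from the standard exponential law is
\begin{equation*}
\EX\{Q(E)-E-\log H(E)\}=\int_0^\infty\{H(y)-1-\log H(y)\}e^{-y}\,dy .
\end{equation*}
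Apply this to $H(y)=G(y_*+y)$, for which $|H-1|\le(C_0+1)\delta\le1/2$. The divergence is at most $(C_0+1)^2h\delta^2$ for one observation, and at most $2(C_0+1)^2\eta^2$ for the whole group.

By Pinsker's inequality and the triangle inequality, changing $\omega_\alpha$ changes the law of the data by at most $1/2$ in total variation, if $\eta$ is small. For a sample in the group, the mean of the two risks is then at least $(\delta/2)^2(1-1/2)/2=\delta^2/16$. Average over $\omega$ and over the samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The choice (\ref{tuning}) gives $k/n=o(n^{-1/(2a)})$ and $d/(mk)\le1/(n\log n)$. Also $\dim V^*\le2d$. The remainder in Theorem~\ref{T1} is thus $o(1/n)=o(R^*)$, and it remains to prove that
\begin{equation}\label{goal}
\EX\dist^2(\bg,V^*)\le(1+o(1))\,mR^* .
\end{equation}
Since $1-1/(2a)<2a/(1+2a)$, we have $k_0=o(n^{2a/(1+2a)})$, and Lemma~\ref{L2} applies.

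\emph{A good event.} Let $\Pi=\Pi_{s_1}$, whose rank is $D\le Cn^{1/(2\beta)}\log^2n$. The vectors $(w^\top g_i-t\gamma_i)_{i\le m}$, with $w\in\mathcal L_{s_1}$ and $t\in\R$, form a space of dimension at most $D+1$. Take the $q_i$ of Lemma~\ref{L3} from an orthonormal basis of this space. We claim that, on an event $\mathcal E$ of probability $1-O(n^{-2})$, the norms of both matrices in (\ref{matrices}) and the quantities
\begin{equation*}
\frac1m\sum_i|\Pi\varepsilon_i|^2,\qquad\max_{j>k_0}|\hat\Lambda_{jj}-\Lambda_{jj}|
\end{equation*}
are bounded by a non-random sequence that tends to zero.

Since $m\ge n^\tau$ and $\tau>1/(2\beta)$, there is $c>0$ such that $\nu\le n^{-c}$ for each large fixed $p$. Markov's inequality proves the claim for the matrices.

Next, $m^{-1}\sum_i|\Pi\varepsilon_i|^2$ and the $O(\log^2n)$ distinct values $\hat\Lambda_{jj}$, $j>k_0$, are averages of independent variables with bounded moments of every order. Each is within $m^{-1/4}$ of its mean, except with probability at most $C_pm^{-p/4}$. By Lemma~\ref{L1}(ii) and $g_{ij}-g_{ij^\circ}=O(1/s_0)$, these means are $o(1)$ and $\Lambda_{jj}+o(1)$. This proves the claim.

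From now on we work on $\mathcal E$. For $w\in\mathcal L_{s_1}$,
\begin{equation*}
w^\top T_i-t\gamma_i=(w^\top g_i-t\gamma_i)+w^\top e_i+w^\top\Pi\varepsilon_i .
\end{equation*}
The mean square of the second term is $w^\top\Gamma w+o(|w|^2)$, and that of the third is $o(|w|^2)$. By the bound on the second matrix in (\ref{matrices}), the mean product of the first two terms is $o(|w|R_0(w,t)^{1/2})$. Since $|w|^2\le CR_0(w,t)$,
\begin{equation}\label{emp}
\frac1m\sum_i(w^\top T_i-t\gamma_i)^2=(1+o(1))R_0(w,t)\quad\text{uniformly in }w\in\mathcal L_{s_1},\ t\in\R .
\end{equation}

\emph{The discarded eigenvectors.} The diagonal entries of $\hat\Lambda$ lie between $c$ and $C$. By (\ref{emp}) with $t=0$ and Lemma~\ref{L2}(iii), the quotient (\ref{rayleigh}) equals
\begin{equation}\label{quot}
(1+o(1))\Big\{1+\frac{m^{-1}\sum_i(v^\top g_i)^2}{v^\top\hat\Lambda v}\Big\}
\end{equation}
uniformly on $\mathcal H\setminus\{0\}$. Apply Lemma~\ref{L2}(ii) with a power of two $s$ of order $n^{1/(2\beta+1)}\sqrt{\log n}$. It shows that (\ref{quot}) is $1+o(1)$ on a subspace of $\mathcal H$ of codimension at most $d$. By the Courant--Fischer theorem, all eigenvalues after the first $d$ are at most $1+o(1)$. Using (\ref{quot}) again,
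\begin{equation}\label{discard}
\frac1m\sum_i(v^\top g_i)^2=o(|v|^2)\quad\text{for all $v\in\mathcal H$ that are $\hat\Lambda$-orthogonal to $\mathcal H_d$.}
\end{equation}

\emph{Comparison with the oracle.} Let $w$ minimise $R_0(\cdot,1)$, and put $\kappa=\kappa(w)$. By Lemma~\ref{L1},
\begin{equation}\label{kappa}
|w|^2\le CR^*,\qquad\kappa^2\le k_0|w|^2\le Ck_0n^{-2a/(1+2a)}\to0 .
\end{equation}
Write $\Pi w=u+v_1$, where $u\in\mathcal C+\mathcal H_d$ and $v_1\in\mathcal H$ is $\hat\Lambda$-orthogonal to $\mathcal H_d$. Put $v=(w-\Pi w)+v_1$. Then $w=u+v$ and $v\perp\mathcal C$.

The matrix $\hat\Lambda$ is constant on $s_0$-blocks, so it maps each of $\mathcal C$ and $\mathcal L_{s_1}$ into itself. Hence $u^\top\hat\Lambda v=0$, which implies $|u|+|v|\le C|w|$. As $u$ vanishes for $j\le k_0$, it also implies $u^\top\Lambda v=o(|w|^2)$. Lemma~\ref{L2}(i) and (\ref{discard}) give $m^{-1}\sum_i(v^\top g_i-\kappa\gamma_i)^2=o(|w|^2)$. So Lemma~\ref{L2}(iv) applies. Using the weights $u/(1-\kappa)$ and (\ref{emp}), we find that on $\mathcal E$,
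\begin{equation*}
\frac{\dist^2(\bg,V^*)}m\le(1+o(1))\frac{R_0(u,1-\kappa)}{(1-\kappa)^2}\le(1+o(1))R^* .
\end{equation*}
Off $\mathcal E$, the left side is at most $M^2$, and $\prob(\mathcal E^c)=o(R^*)$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Put $N=(mn)^{1/(1+\tau)}$, so that $n/N=(n^\tau/m)^{1/(1+\tau)}$.

\emph{A lower bound for all $m$.} Fix $x\in(0,1)$. Take strict Pareto laws whose indices are drawn independently from a density on $[1,1+x]$ that vanishes at the endpoints and has finite Fisher information $I$. One sample has Fisher information $n/\gamma^2\le n$. By the van Trees inequality \cite[Section 2.7.3]{Tsy09}, every estimator has Bayes risk at least $1/(n+I)$. The mean of the spacings shows that $R^*\le(1+x)^2/n$. Hence $\mathfrak R(m,n)\ge1-o(1)$, uniformly in $m$. This gives the lower bound for $m>n^\tau$. Together with Theorem~\ref{T2}, it gives the convergence to one.

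\emph{The lower bound for $m\le n^\tau$.} We give each group a mark in the body of its distribution. The oracle can read the mark linearly and add the shift that belongs to the group.

Let $d$ be the largest power of two not exceeding $\min\{m,N^{1/(2\beta+1)}\}$. Then $d=o(n)$, because $N\le n$. With $h$ as in Lemma~\ref{L4},
\begin{equation}\label{hsize}
\tfrac12\min\{n^{-2a/(1+2a)},N^{-1}\}\le h^{2a}\le N^{-1}\le d^{-2\beta-1}.
\end{equation}
Let $H$ be a $d\times d$ Hadamard matrix, so that its entries are $\pm1$ and $HH^\top=dI$. Fix a smooth non-zero function $\phi$ supported in $(0,1)$. The functions $\phi_l(x)=\phi(2dx-d-l+1)$, $1\le l\le d$, have disjoint supports in $(1/2,1)$. Lemma~\ref{L4} applies to
\begin{equation*}
\psi_\alpha(y)=\eta d^{-\beta}\sum_{l=1}^dH_{\alpha l}\,\phi_l(e^{-y}).
\end{equation*}

We show that $R^*\le C/n$ for every $\omega$. The vectors $\varphi_l=(\phi_l(j/n))_{j\le n}$ are orthogonal, and $|\varphi_l|^2\ge cn/d$. Put
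\begin{equation*}
v=h^ad^{\beta-1}\sum_{l=1}^d(H^\top\omega)_l\frac{\varphi_l}{|\varphi_l|^2}.
\end{equation*}
Then $\sum_jv_j\psi_\alpha(\log(n/j))=\delta\omega_\alpha$ for every $\alpha$. Since $|H^\top\omega|^2\le d^2$, (\ref{hsize}) gives $|v|^2\le Ch^{2a}d^{2\beta+1}/n\le C/n$.

Let $w^0$ be the Hill weights on the first $\lfloor n/2\rfloor$ spacings, where the marks vanish. Put $w=v+(1-\sum_jv_j)w^0$. Then $\sum_jw_j=1$ and $|w|^2\le C/n$. For a sample in group $\alpha$, the first two terms of (\ref{cube}) contribute exactly $1+\delta\omega_\alpha=\gamma$ to $w^\top g$. The last term contributes at most $|w|$ in modulus. So $R^*\le C/n$ by Lemma~\ref{L1}.

Lemma~\ref{L4} and (\ref{hsize}) now give $\mathfrak R(m,n)\ge cnh^{2a}\ge cK$. This tends to infinity if $m=o(n^\tau)$.

\emph{The upper bound.} We may assume $m\le2\lceil n^\tau\rceil$. Otherwise, split the samples into sets with between $\lceil n^\tau\rceil$ and $2\lceil n^\tau\rceil$ members and treat the sets separately. The weighted average of their oracle risks is at most $R^*$.

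If $N\le n^{2a/(1+2a)}\log n$, then $K\ge n^{1/(1+2a)}/\log n$, and separate Hill estimators suffice by Lemma~\ref{L1}(iii). So let $N>n^{2a/(1+2a)}\log n$. Then $K$ is of order $n/N$. Take $k=nN^{-1/(2a)}$, which satisfies (\ref{krange}) and gives $k_0=o(n^{2a/(1+2a)})$.

Let $s$ and $s'$ be powers of two of order $N^{1/(2\beta)}$ and $N^{1/(2\beta+1)}$, and put $d=\dim\mathcal L_{s'}+s'$. Let $\mathbf T$ be the matrix with rows $\Pi_sT_i$, and let $V$ be spanned by its first $\min\{d,m\}$ left singular vectors. The remainder in Theorem~\ref{T1} is at most $CN^{-1}\log n\le CKR^*\log n$.

Let $w$ and $\kappa$ be as in (\ref{kappa}), and put $u=\Pi_sw/(1-\kappa)$. Lemmas~\ref{L1} and \ref{L2}(i) give $|u|^2\le CR^*$ and $R(u)\le CKR^*$. Since $\dist(\bg,V)\le|\bg-\mathbf Tu|+\sigma_{d+1}(\mathbf T)|u|$,
\begin{equation}\label{svd}
\frac{\EX\dist^2(\bg,V)}m\le CR^*\Big\{K+\frac{\EX\sigma_{d+1}^2(\mathbf T)}m\Big\}.
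\end{equation}

The rows of $\mathbf T$ are $\Pi_sg_i^++e_i+\Pi_s\varepsilon_i$. Apply Lemma~\ref{L2}(ii) with $s'$ to the first part, Lemma~\ref{L3} to the second and Lemma~\ref{L1}(ii) to the third. By Weyl's inequality, $\EX\sigma_{d+1}^2(\mathbf T)\le Cm(K+\nu^2)$. As $m=N^{1+\tau}/n$,
\begin{equation*}
\nu^2\le CK\,m^{2/p}N^{1/(2\beta)-\tau}\log^3n .
\end{equation*}
This is at most $CK$ for a large fixed $p$, because $\tau>1/(2\beta)$, $N>n^{2a/(1+2a)}$ and $m\le2\lceil n^\tau\rceil$. Hence (\ref{svd}) is at most $CKR^*$, and Theorem~\ref{T1} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
The penalty multiplies the fitted slope by a factor in $[0,1]$, so $w(\lambda)$ is a convex combination of $w(0)$ and $w(\infty)$. The normalised regression weights are at most $2/n$, and the weighted variance of the covariate is bounded below. Hence $|w(\lambda)|^2\le C/n$.

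For the upper bound, take $k=\max\{n(mn^{1/(2a)})^{-1/2},e^{-\log^2n}\}$. Then $(k/n)^{2a}+1/(mk)=o(1/n)$ and $k_0=o(n^{2a/(1+2a)})$. Let $V$ be spanned by the two candidates whose weights are $w(0)$ and $w(\infty)$ with the first $k_0$ coordinates set to zero.

Split the best $w(\lambda)$ as $u+v$, where $v$ consists of its first $k_0$ coordinates, and let $\kappa=\kappa(w(\lambda))$. Then $v\perp\mathcal C$, $u^\top\Lambda v=0$ and $\kappa^2\le Ck_0/n\to0$. By (\ref{approx}) and Lemmas~\ref{L1}(iii) and \ref{L2}(iv), $R(u/(1-\kappa))\le(1+o(1))R_{\rm pen}$. Since $R_{\rm pen}\ge c/n$, Theorem~\ref{T1} gives the claim.

For the lower bound, put $S=\sum_jw_j(\infty)(j/n)^a$, which is at least $c$. Apply Lemma~\ref{L4} with $d=1$ and $\psi_1(y)=\delta e^{-ay}/S$. If $\omega=0$, then $g$ is an affine function of the covariate, and $w(0)^\top g=1=\gamma$. If $\omega=1$, then $w(\infty)^\top g=1+\delta+O(n^{-1/2})=\gamma+O(n^{-1/2})$. In both cases $R_{\rm pen}\le C/n$, while in one of them the MSE is at least $c(mn)^{-2a/(1+2a)}$.
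\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
We have $1/m\le k\le n^{2a/(1+2a)}$, so (\ref{krange}) holds. Apply Theorem~\ref{T1} with $\dist(\bg,V)=0$. The lower bound is Lemma~\ref{L4} with all $\psi_\alpha=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C3}]
Let $\psi_1,\dots,\psi_r$ be a basis of the space, and put $\psi_0=1$. These $r+1$ functions are linearly independent. The Gram matrix of the vectors $(\psi_l(\log(n/j)))_{j\le n}$, divided by $n$, converges to their non-singular Gram matrix in $L^2(e^{-y}dy)$. So there is a vector $w$ with $|w|^2=O(1/n)$ and $\sum_jw_j=1$ that is orthogonal to the vectors with $l\ge1$. Then $w^\top g_i=\gamma_i$ for every $i$, and Lemma~\ref{L1} gives $R^*=O(1/n)$. Apply Theorem~\ref{T2}.
\end{proof}

\end{document}
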